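\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Maximum Entropy Exploration is Provably Harder than Planning}
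\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If an agent can plan for any reward, and can compute the state distribution of any policy, can it also explore efficiently? Hazan, Kakade, Singh and Van Soest reduced the maximization of state entropy to these two tasks, with the aim of handling state spaces $\cS$ too large to enumerate. We show that no reduction can achieve this aim in general. We construct Markov decision processes with two actions and a single decision, in which both tasks are solved exactly by a constant number of lookups per state. Yet for any agent that comes within $(\log|\cS|)^{-3}$ of the maximum entropy, the number of bits it stores times the number of model queries it makes per action is at least $|\cS|/\polylog|\cS|$. This bound is unconditional and allows unlimited training. For processes described by short programs, we show that a policy of nearly maximum entropy can be forced to decide any language in $\PSPACE$, and that approximating the maximum entropy is $\PSPACE$-complete. Finally, we give a matching algorithm: with one decision and bounded branching, the optimal number of queries for accuracy $\eps$ is $\exp(\tilde\Theta(\eps^{-1/2}))$.
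\end{abstract}

\section{Introduction}
An agent that has no reward can try to spread its visits over the state space as evenly as possible. Is this any harder than maximizing a reward?

Hazan, Kakade, Singh and Van Soest \cite{HKSV19} gave a reason to think that it is not. The entropy is a concave function of the state distribution, so the Frank--Wolfe method maximizes it by alternating between two oracles. One plans for a given reward, and the other estimates the state distribution of a given policy. If the states can be enumerated, the problem is a convex program and the oracles are a convenience. Their purpose is to handle state spaces that cannot be enumerated, where rewards, policies and densities are programs evaluated one state at a time.

The bound of \cite{HKSV19} for the entropy is $\tilde O(|\cS|/\eps^2)$ oracle calls, and the factor $|\cS|$ is attributed there to the way the objective is smoothed. This leaves the following question open:
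\begin{quote}
\emph{In an environment where planning and density estimation are efficient, is there always an efficient policy of nearly maximum entropy?}
\end{quote}
Here efficient means polynomial in $\log|\cS|$ and $1/\eps$.

We show that the answer is no, even when the agent makes one binary decision per episode and both oracles are exact. The reason is that entropy can enforce linear equations. We arrange for two sibling states to be equally likely exactly when a prescribed equation holds among the agent's action probabilities. One environment can impose exponentially many such equations, and chains of equations can compute. A chain of length $m$ is enforced at accuracy about $1/m^2$. Thus $\eps^{-1/2}$ acts as a planning horizon in a problem whose actual horizon is one.

\subsection{Informal statement of contributions}
We charge an agent for two resources.

\textbf{Stored bits:} The agent may train without limit, with full knowledge of the environment. It keeps $B$ bits, such as the weights of a network.

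\textbf{Probes:} Before each action, the agent may look up the transitions at $Q$ states of its choice, as in a tree search.

In our environments, one probe and six evaluations of the reward suffice to act optimally for any reward. The density of a state under any policy is a function of that policy at three states.

\begin{theorem}[Main Theorem - Informal]
There are MDPs with two actions and one decision, with exact oracles as above, for which the following hold.
\begin{enumerate}[(A)]
\item Coming within $(\log|\cS|)^{-3}$ of the maximum entropy requires $BQ\geq|\cS|/\polylog|\cS|$.
\item For every language in $\PSPACE$ there are such MDPs, computable in polynomial time, in which the uniform distribution is achievable, and any policy within a suitable $1/\polylog|\cS|$ of the maximum entropy can be used to decide the language.
\end{enumerate}
\end{theorem}

These are Theorems~\ref{thm:main} and~\ref{thm:pspace}. Both apply to mixtures with any number of components. If actions may be short bit strings, the problem stays hard even with an error of $(\log|\cS|)^{0.99}$ nats (Corollary~\ref{cor:gap}).

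Two algorithms show that the results are essentially tight. With one decision and bounded branching, $\exp(O(\eps^{-1/2}))$ probes suffice for any number of states (Theorem~\ref{thm:one}). This matches our lower bound up to a factor $\sqrt{\log(1/\eps)}$ in the exponent. For general MDPs, the maximum entropy can be approximated in polynomial space (Theorem~\ref{thm:general}).

Nothing here contradicts \cite{HKSV19}, which counts oracle calls. On our instances their algorithm needs only $\polylog|\cS|$ calls (Lemma~\ref{lem:fw}). But each answer is a program that invokes earlier answers several times, and our theorems show that no algorithm and no compression of the policy can avoid the resulting growth. The results concern the entropy objective, not weaker notions of coverage. The constructions also use stochastic transitions, and we do not know whether part (B) holds for deterministic ones.

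\subsection{Related work}

\textbf{MaxEnt Exploration \& Convex MDPs:} The reduction of \cite{HKSV19} was generalized in \cite{ZODS21}, and its tabular sample complexity was improved in \cite{TBC23}. Mirror descent versions appear in \cite{MBGO24,DVH25}, and guarantees under linear structure in \cite{LMV26}. Algorithm~\ref{alg:general} is a discounted form of this mirror descent, which goes back to Blahut and Arimoto \cite{Bla72,Ari72}. We claim no novelty for that iteration.

\textbf{Hardness of Exploration:} The earlier hardness results we know of have other causes. Maximizing the entropy of a single trajectory \cite{MDR22} and keeping the entropy low \cite{AGNS26} are hard, but neither is a concave problem in the state distribution. Planning in succinct MDPs is hard when the horizon is long \cite{MGLA00}. Estimating entropy is hard when the density is unavailable \cite{GSV99,VV11}. In \cite{GMR24}, reinforcement learning is separated from supervised learning under a cryptographic assumption. In our instances the objective is concave, the model is known, and both planning and density evaluation are easy.

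\textbf{Local Computation:} Sparse sampling \cite{KMN02} plans at a cost independent of $|\cS|$, and for a single decision the cost is polynomial in $1/\eps$. The probe lower bounds closest to ours are for one coordinate of a sparse linear system \cite{AKP19} and for near-maximum matchings in graphs of growing degree \cite{BRR23}. Ours has constant degree and allows arbitrary preprocessing. Writing a circuit of orthogonal gates as a linear system is an idea of \cite{HHL09}. Removing stored bits by solving many instances at once is a standard device; see \cite{CGLQ20}. The diagonal scaling in Algorithm~\ref{alg:one} was used for nonnegative least squares in \cite{DLPS22}.

\textbf{Interactive Proofs:} We use the arithmetization behind $\mathsf{IP}=\PSPACE$ \cite{Sha92,She92} together with self-correction \cite{BF90}, as in \cite{TV07}. Approximating an exponentially large linear program was already known to be $\PSPACE$-complete in the setting of no-signaling provers \cite{IKM09,Ito10}. We need a program in which every variable meets three constraints and small average violation suffices for decoding. Sparsity keeps the oracles easy, and average violation is what the entropy measures.

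\section{Preliminaries}

\textbf{Markov decision process:} A reward-free MDP is a tuple $\cM=(\cS,\cA,P,\gamma,d_0)$ with finite $\cS,\cA$ and $0<\gamma<1$. Policies may be randomized and may depend on the history, so mixtures are included. Let $d_{t,\pi}$ be the law of $s_t$ under $\pi$, and define
\[
d_\pi=(1-\gamma)\sum_{t\geq0}\gamma^td_{t,\pi},\qquad H(d)=-\sum_sd(s)\log d(s),\qquad H^*=\max_\pi H(d_\pi).
\]
Logarithms are natural. A policy is \emph{$\eps$-optimal} if $H(d_\pi)\geq H^*-\eps$.

\textbf{Degree and probes:} Two distinct states are \emph{neighbors} if some action leads from one of them to the other with positive probability. The \emph{degree} of $\cM$ is the largest number of neighbors of a state. A \emph{probe} at $s$ returns $d_0(s)$, the neighbors of $s$, and $P(\cdot|s,a)$ for all $a$.

\textbf{One-decision MDPs:} Here the states are divided into \emph{contexts} and \emph{outcomes}. The initial state is a context, every action leads from a context to an outcome, and outcomes are absorbing. A policy matters only through the probabilities $x(v,a)=\Pr(a_0=a\mid s_0=v)$.

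\textbf{The two oracles:} In a one-decision MDP, both oracles of \cite{HKSV19} have exact local implementations. An optimal policy for a reward $r:\cS\to\mathbb{R}$, and the state distribution of a policy, are given at contexts $v$ and outcomes $y$ by
\begin{gather*}
\pi_r(v)\in\argmax_a\sum_yP(y|v,a)r(y),\\
d_\pi(v)=(1-\gamma)d_0(v),\qquad d_\pi(y)=\gamma\sum_{v,a}d_0(v)x(v,a)P(y|v,a).
\end{gather*}
Each sum involves only the neighbors of the state in question.

\textbf{Agents:} A \emph{$(B,Q)$-agent} has two parts. The first is an arbitrary map from MDPs to strings of $B$ bits. The second is a fixed randomized procedure that receives this string, the time and the current state, makes at most $Q$ probes, and returns an action. Running time is not restricted. The first part may also output a distribution over strings, from which one is drawn in each episode. This covers mixtures of arbitrarily many policies.

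\textbf{Succinct MDPs:} An MDP is \emph{succinct} if its states and actions are bit strings, and we are given circuits that recognize them and compute the rational numbers $d_0(s)$ and $P(s'|s,a)$.

\section{The Objective: MaxEnt as a Linear System}

A \emph{system of width $K$} has variables $x_v\in[0,1]$ and equations $e$ of the form
\[
\rho_e(x):=\sum_{k=1}^K\phi_{e,k}(x_{v(e,k)})=0,
\]
where each $\phi_{e,k}:[0,1]\to[-1,1]$ is affine, possibly constant. We call $\rho_e(x)$ the \emph{residual}, and say that the \emph{slot} $(e,k)$ \emph{holds} the variable $v(e,k)$. Every variable must be held by between $1$ and $K$ slots. Constant terms and padding can be placed in slots that hold fresh variables. The system is \emph{cubic} if $K=3$ and every variable is held by exactly three slots. We write $\E_e$ for the average over equations.

\subsection{From equations to state distributions}
Consider a cubic system with $N$ variables, and hence $N$ equations. Its MDP has a context for each variable, and two outcomes $(e,+1)$ and $(e,-1)$ for each equation. The actions are $\{0,1\}$, the initial context is uniform, and $\gamma=2/3$. On action $a$ at context $v$, the environment picks one of the three slots $(e,k)$ holding $v$ uniformly. It then moves to $(e,\sigma)$ with probability
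\[
\tfrac12\left(1+\tfrac12\sigma\,\phi_{e,k}(a)\right).
\]
This is a one-decision MDP with $|\cS|=3N$. Contexts have at most six neighbors and outcomes have at most three. A policy defines the assignment $x_v=\Pr(a_0=1\mid s_0=v)$, and every assignment arises in this way.

\begin{lemma}\label{lem:embed}
In this MDP, every policy satisfies $\frac12\leq|\cS|\,d_\pi(s)\leq\frac32$ for all $s$, and
\[
\|d_\pi-\Unif\|_1=\tfrac19\,\E_e|\rho_e(x)|,\qquad
\tfrac1{108}\,\E_e\rho_e(x)^2\leq\log|\cS|-H(d_\pi)\leq\tfrac1{54}\,\E_e\rho_e(x)^2 .
\]
\end{lemma}
\begin{proof}
Each context has mass $1/(3N)$. Each slot is picked with probability $1/(3N)$ and each $\phi_{e,k}$ is affine, so
\[
d_\pi(e,\sigma)=\frac{1+\sigma\rho_e(x)/6}{3N}.
\]
Since $|\rho_e|\leq3$, the first two claims follow. For $|t|\leq1$ let
\begin{equation}\label{eq:psi}
\psi(t)=\frac{(1+t)\log(1+t)+(1-t)\log(1-t)}2=\sum_{k\geq1}\frac{t^{2k}}{2k(2k-1)}\in\left[\frac{t^2}2,\,t^2\right].
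\end{equation}
Then $\log|\cS|-H(d_\pi)=\KL(d_\pi\|\Unif)=\frac23\,\E_e\psi(\rho_e(x)/6)$, which gives the last claim.
\end{proof}

Wider systems can be handled at a polynomial loss.

\begin{lemma}\label{lem:cubic}
Every system of width $K\geq2$ can be turned into a cubic system whose variables include the original ones, and whose MDP has the following properties.
\begin{enumerate}[(A)]
\item If the original system has a solution, then some policy has $d_\pi=\Unif$.
\item For every policy, the original residuals satisfy $\E_e|\rho_e(x)|\leq36K^2\|d_\pi-\Unif\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a slot $j=(e,k)$, let $j^-$ be the cyclically previous slot of $e$, and let $j^+$ be the cyclically next slot holding the same variable as $j$. Introduce variables $y_j,z_j\in[0,1]$ and equations
\[
(\mathrm{C}_j)\quad y_j-y_{j^+}+0\cdot z_j=0,\qquad\qquad
(\mathrm{S}_j)\quad z_j-z_{j^-}-\frac{\phi_j(y_j)}{2K}=0 .
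\]
This system is cubic, and has $2K$ times as many equations as the original. Identify $x_v$ with $y_j$ for the first slot $j$ holding $v$.

For (A), set $y_j=x_{v(j)}$ and $z_{(e,k)}=\frac12+\frac1{2K}\sum_{k'\leq k}\phi_{e,k'}(x_{v(e,k')})$.

For (B), summing over the slots of $e$ gives $|\sum_k\phi_{e,k}(y_{(e,k)})|\leq2K\sum_k|\rho_{\mathrm{S}_{(e,k)}}|$. Next, $|y_j-x_{v(j)}|$ is at most the sum of $|\rho_{\mathrm{C}_{j'}}|$ over the slots $j'$ holding $v(j)$. Each $\phi_j$ is $2$-Lipschitz and each variable is held by at most $K$ slots. Therefore
\[
\sum_e|\rho_e(x)|\leq2K\sum_j\left(|\rho_{\mathrm{S}_j}|+|\rho_{\mathrm{C}_j}|\right).
\]
Passing to averages costs another factor $2K$, and Lemma~\ref{lem:embed} contributes the factor $9$.
\end{proof}

\subsection{Landscape of the hard instances}
As optimization problems, these instances are benign. All densities are within a factor of two of uniform, so the entropy needs no smoothing.

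\begin{lemma}\label{lem:fw}
In the MDP of a cubic system, run the algorithm of \cite{HKSV19} with exact oracles, the unsmoothed entropy and step size $\eta=\eps/4$, where $\eps<1$. Its output is $\eps$-optimal after $\lceil4\eps^{-1}\log\eps^{-1}\rceil$ iterations.
\end{lemma}
\begin{proof}
One iteration replaces the state distribution $d$ by $d^+=(1-\eta)d+\eta d'$, where $d'$ is optimal for the reward $-\log d$. Cross entropy is at least entropy, so $\langle d',-\log d\rangle\geq H^*$. By Lemma~\ref{lem:embed}, $\KL(d^+\|d)\leq\sum_s(d^+(s)-d(s))^2/d(s)\leq2\eta^2$. Hence
\[
H(d^+)=\langle d^+,-\log d\rangle-\KL(d^+\|d)\geq(1-\eta)H(d)+\eta H^*-2\eta^2 .
\]
The initial gap is at most $1/6$, so the gap after $T$ iterations is at most $e^{-\eta T}/6+2\eta$.
\end{proof}

\section{Main Results \& Algorithms}
We begin with the unconditional lower bound.

\begin{theorem}[Main Theorem]\label{thm:main}
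For every $m\geq2$ there is a family of one-decision MDPs with two actions, degree at most six and $|\cS|=3m2^m$, with the following property. If $B,Q\geq1$ and
\[
BQ\leq\frac{2^{m-20}}{\log^2(16m)},
\]
then for every $(B,Q)$-agent there is an MDP in the family on which its policy $\pi$ satisfies
\[
H(d_\pi)\leq H^*-\eps_m,\qquad\text{where}\quad\eps_m=\frac1{3456\,m^2\log(16m)} .
\]
\end{theorem}

The bound on $BQ$ is optimal up to logarithmic factors, since an agent can store its policy as a table or read the whole MDP. Before the proof, we record the consequence for agents whose cost does not depend on $|\cS|$. The lower bound below follows by taking the largest $m$ with $\eps_m>\eps$. The upper bound is Theorem~\ref{thm:one}.

\begin{corollary}\label{cor:tight}
Let $Q(\eps)$ be the least $Q$ for which some $(0,Q)$-agent is $\eps$-optimal on all one-decision MDPs with two actions and degree at most six. As $\eps\to0$,
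\[
\Omega\left(\frac1{\sqrt{\eps\log(1/\eps)}}\right)\leq\log Q(\eps)\leq O\left(\frac1{\sqrt\eps}\right).
\]
\end{corollary}

The proof forces the policy to approximate the Fourier transform of a random vector. The next lemma says that this is expensive. We prove it after the theorem.

\begin{lemma}\label{lem:fourier}
Let $W$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$. Let $b\in\{\pm1\}^n$ and $v\in[n]$ be independent and uniform. Suppose a procedure receives $v$ and a $B$-bit string that depends arbitrarily on $b$, reads at most $Q$ entries of $b$, and outputs $a\in\{\pm1\}$. If $B,Q\geq1$, then
\[
\E[a\cdot(Wb)_v]\leq8\,(BQ/n)^{1/4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=2^m$ and $\kappa=2\sqrt{\log(16m)}$. Vectors are indexed by $u\in\{0,1\}^m$. In this proof, inner products and norms are normalized, so $\|y\|^2=\frac1n\sum_uy(u)^2$. Let $u^{t\leftarrow c}$ denote $u$ with its $t$-th bit set to $c$. Define orthogonal maps
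\[
(W_ty)(u)=\frac{y(u^{t\leftarrow0})+(-1)^{u_t}y(u^{t\leftarrow1})}{\sqrt2},\qquad t=1,\dots,m .
\]
Their product $W=W_m\cdots W_1$ is the Walsh--Hadamard matrix, whose entries are $\pm n^{-1/2}$.

For $b\in\{\pm1\}^n$, set $y_0=b/\kappa$. Take variables $y_t(u)\in[-1,1]$ for $1\leq t\leq m$, written as $y=2x-1$, and equations
\[
\rho_t(u):=y_t(u)-(W_ty_{t-1})(u)=0 .
\]
For $t=1$, place each constant term involving $b(u')$ in a slot that nominally holds $y_m(u')$. The system is then cubic. Let $\cM_b$ be its MDP. A probe at the context $y_m(u')$ depends only on $b(u')$, and all other probes are independent of $b$. We compare the best policy with the agent, on average over a uniform $b$.

\emph{The best policy.} Let $y_t$ be $W_t\cdots W_1b/\kappa$, with each entry clipped to $[-1,1]$. An entry $Z$ of $W_t\cdots W_1b$ is a Rademacher sum of variance one, so
\[
\E(|Z|-\kappa)_+^2\leq\int_0^\infty4s\,e^{-(\kappa+s)^2/2}\,ds\leq4e^{-\kappa^2/2}=\frac1{64m^2}.
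\]
The norm $\|\rho_t\|$ is at most the sum of the norms of the clipping errors at levels $t$ and $t-1$. Hence $\E_b\|\rho_t\|^2\leq1/(16\kappa^2m^2)$, and Lemma~\ref{lem:embed} gives
\begin{equation}\label{eq:best}
\E_b\left[\log|\cS|-H^*\right]\leq\frac1{864\kappa^2m^2}.
\end{equation}

\emph{The agent.} Now let $y$ be the assignment defined by the agent's policy on $\cM_b$. If the agent takes action $a_0$ at the context $y_m(v)$, then $2a_0-1$ has mean $y_m(v)$. The hypothesis of the theorem reads $BQ\leq n/(16\kappa)^4$. So Lemma~\ref{lem:fourier} gives $\E_b\langle y_m,Wb\rangle\leq1/(2\kappa)$. Since $\|Wb\|=1$,
\[
\E_b\|Wb/\kappa-y_m\|\geq\E_b\langle Wb/\kappa-y_m,Wb\rangle\geq\frac1{2\kappa}.
\]
On the other hand, $y_m-Wb/\kappa=\sum_tW_m\cdots W_{t+1}\rho_t$. Its norm is at most $\sum_t\|\rho_t\|\leq m(\E_e\rho_e^2)^{1/2}$. By Jensen's inequality and Lemma~\ref{lem:embed},
\[
\E_b\left[\log|\cS|-H(d_\pi)\right]\geq\frac1{108}\cdot\frac1{4\kappa^2m^2}=\frac1{432\kappa^2m^2}.
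\]
Subtracting \eqref{eq:best} gives $\E_b[H^*-H(d_\pi)]\geq1/(864\kappa^2m^2)=\eps_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Inner products and norms here are the usual Euclidean ones. By fixing the best coins, we may assume that the procedure and the choice of its string are deterministic. Let $\xi=(BQ/n)^{1/4}$. The expectation is at most $1$, so assume $\xi<1/8$. Let $g=\lceil\sqrt{Bn/Q}\rceil$. Then
\[
B/g\leq\xi^2,\qquad gQ/n\leq2\xi^2\leq1/32 .
\]

We use two facts. First, for a fixed vector $f$ and a uniform row $W_v$, orthogonality gives
\begin{equation}\label{eq:row}
\E_v|\langle W_v,f\rangle|\leq\|f\|_2/\sqrt n .
\end{equation}
Second, call a vector $c=c(b)$ \emph{predictable} if the entries of $b$ can be revealed in some adaptive order so that each $c(u)$ is determined before $b(u)$ is revealed. Since $\cosh t\leq e^{t^2/2}$, such a vector satisfies $\E\exp(\lambda\langle c,b\rangle-\lambda^2\|c\|_2^2/2)\leq1$ for all $\lambda$. If $c$ is selected from $J$ predictable vectors with full knowledge of $b$, this expectation is at most $J$. Jensen's inequality and the best choice of $\lambda$ then give
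\begin{equation}\label{eq:select}
\E\langle c,b\rangle\leq\sqrt{2\log J\cdot\E\|c\|_2^2}.
\end{equation}
The vectors may also depend on randomness that is independent of $b$.

Run the procedure on independent uniform indices $v_1,\dots,v_g$ with the same $b$. Let $a_j$ be the $j$-th output, and let $I_j$ be the set of entries read in the first $j$ runs. We bound $\E\sum_ja_j\langle W_{v_j},b\rangle$ by splitting the $j$-th inner product into three parts. For any fixed value of the stored string, we reveal the entries of $b$ in the order in which the runs read them, and reveal the unread entries last.

\emph{Entries read earlier.} The vector $b\one_{I_{j-1}}$ is independent of $v_j$. By \eqref{eq:row}, these parts contribute at most $g\sqrt{gQ/n}$ in total.

\emph{Entries first read in run $j$.} For a fixed string and fixed signs $\sigma\in\{\pm1\}^g$, the vector $\sum_j\sigma_jW_{v_j}\one_{I_j\setminus I_{j-1}}$ is predictable, and its squared norm is at most $gQ/n$. There are $2^{B+g}\leq4^g$ such vectors, and one of them has the true string and $\sigma_j=a_j$. By \eqref{eq:select}, these parts contribute at most $2g\sqrt{Q/n}$.

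\emph{Entries still unread.} Let $c_j=\sum_{i\leq j}a_iW_{v_i}\one_{[n]\setminus I_i}$. For a fixed string, $c_g$ is predictable, because $c_g(u)$ involves only runs that end before $b(u)$ is revealed. We claim that with the true string, $\E\|c_j\|_2^2\leq3j$. Write
\[
\langle W_{v_j}\one_{[n]\setminus I_j},c_{j-1}\rangle=\langle W_{v_j},c_{j-1}\one_{[n]\setminus I_{j-1}}\rangle-\langle W_{v_j}\one_{I_j\setminus I_{j-1}},c_{j-1}\rangle .
\]
Apply \eqref{eq:row} to the first term and the Cauchy--Schwarz inequality to the second. The expected absolute value is at most $2\sqrt{Q/n}\;\E\|c_{j-1}\|_2$. By induction,
\[
\E\|c_j\|_2^2\leq3(j-1)+1+4\sqrt{3gQ/n}\leq3j .
\]
By \eqref{eq:select} with $J=2^B$, these parts contribute at most $3\sqrt{Bg}$.

Adding the three bounds and dividing by $g$ gives $\E[a\cdot(Wb)_v]\leq3\sqrt{gQ/n}+3\sqrt{B/g}\leq8\xi$.
\end{proof}

\subsection{Succinct setting}
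The MDPs above contain a long random string. One might hope that exploration becomes easy when the environment has a short description that the agent may inspect. The next theorem shows that it does not.

\begin{theorem}\label{thm:pspace}
For every language $\cL\in\PSPACE$ there are numbers $\delta_n\geq1/\poly(n)$ and one-decision MDPs $\cM_n$, with two actions, degree at most six and $n\leq\log|\cS|\leq\poly(n)$, such that:
\begin{enumerate}[(A)]
\item Probes can be answered, and $d_0$ can be sampled, in expected time $\poly(n)$.
\item Some policy has $d_\pi=\Unif$.
\item A randomized polynomial-time algorithm, which samples actions of $\pi$ at states of its choice, decides $\cL$ on every input of length $n$ with error at most $1/3$ whenever $\|d_\pi-\Unif\|_1\leq\delta_n$.
\end{enumerate}
Moreover, for succinct MDPs with one decision, two actions, degree at most six and property (A), it is $\PSPACE$-hard to distinguish $H^*=\log|\cS|$ from $H^*\leq\log|\cS|-1/\polylog|\cS|$.
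\end{theorem}

By Pinsker's inequality, part (C) applies to any policy that nearly minimizes $\KL(d_\pi\|\Unif)$ or $\KL(\Unif\|d_\pi)$. It therefore covers all three objectives proposed in \cite{HKSV19}: entropy, relative entropy and cross entropy. It also rules out every class of small networks as a policy class.

\begin{corollary}\label{cor:circuits}
Let $\cL$ be $\PSPACE$-complete. Unless $\PSPACE\subseteq\mathsf{P/poly}$, the MDPs $\cM_n$ have no $(\delta_n^2/8)$-optimal policies that are randomized circuits of polynomial size, or mixtures of any number of such circuits.
\end{corollary}
\begin{proof}
By Pinsker's inequality, such a mixture is within $\delta_n/2$ of $\Unif$ in $\ell_1$. Replace it by the uniform mixture of $g=\lceil\delta_n^{-2}\rceil$ independently sampled components. All densities lie in an interval of length $1/|\cS|$, so the expected $\ell_1$ change is at most $1/(2\sqrt g)\leq\delta_n/2$. Fix a sample that achieves this. Part (C) puts $\cL$ in $\mathsf{BPP/poly}=\mathsf{P/poly}$.
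\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
\emph{Polynomials.} By \cite{SM73}, one can construct in polynomial time a quantified Boolean formula that expresses $u\in\cL$. It has free variables $u=(z_1,\dots,z_n)$, quantified variables $z_{n+1},\dots,z_m$, and a matrix in conjunctive normal form. We may assume that each variable occurs at most three times. To arrange this, give every occurrence its own innermost existential copy, and join each variable and its copies in a cycle of implications.

Let $f_0$ be the product over clauses of $1-\prod(1-l)$, where $l$ ranges over the literals of the clause, written as $z_j$ or $1-z_j$. It agrees with the matrix on Boolean points and has degree at most three in each variable. Following \cite{She92}, consider three operations on a variable $z_j$ of a polynomial $f$. Writing $f^c=f(z^{j\leftarrow c})$, they are
\[
\text{linearize: }(1-z_j)f^0+z_jf^1,\qquad\forall:\ f^0f^1,\qquad\exists:\ 1-(1-f^0)(1-f^1).
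\]
First linearize all $m$ variables. Then, for $j=m,\dots,n+1$, apply the quantifier of $z_j$ and linearize all variables again. This gives $f_0,\dots,f_R$ with $m\leq R\leq m(m+2)$. Quantifiers are applied only to multilinear polynomials, so every $f_i$ has degree at most three in each variable. The last one is multilinear, and $f_R(u,0)=\one[u\in\cL]$ for Boolean $u$.

Let $j_i$ be the variable on which the operation applied to $f_i$ acts, and set $j_R=1$. For $i\geq1$ and $j=j_{i-1}$, there is an explicit function $O_i$ with
\begin{equation}\label{eq:rec}
f_i(z)=O_i\left(z_j,f_{i-1}(z^{j\leftarrow0}),f_{i-1}(z^{j\leftarrow1})\right).
\end{equation}
We work over $\F_q$ for a prime $q\in[6(R+1),12(R+1)]$.

\emph{The system.} There is a variable $x(i,\ell,g)$ for every $0\leq i\leq R$, every line $\ell\subseteq\F_q^m$ parallel to axis $j_i$, and every univariate polynomial $g$ of degree at most three. Call $g$ \emph{correct} for $(i,\ell)$ if it is the restriction of $f_i$ to $\ell$. Let $\ell_i(z)$ be the line through $z$ parallel to axis $j_i$. For $z\in\F_q^m$ and $c\in\F_q$, define $Y_0(z,c)=\one[f_0(z)=c]$ and
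\[
X_i(z,c)=\sum_{g:\,g(z_{j_i})=c}x(i,\ell_i(z),g),\qquad
Y_i(z,c)=\sum_{g:\,O_i(z_{j_{i-1}},g(0),g(1))=c}x(i-1,\ell_{i-1}(z),g)\quad(i\geq1).
\]
The equations are $X_i(z,c)=Y_i(z,c)$ for all $i,z,c$. Each has at most $2q^4$ terms, and each variable occurs in at most $2q$ of them. So we may pad the system to width $K=2q^4$. Let $\cM_n$ be the MDP given by Lemma~\ref{lem:cubic}.

The terms of an equation and the occurrences of a variable can be listed in time $\poly(n)$. The contexts are indexed by $(i,z,c)$, a slot number and one further bit. This proves (A). Setting $x=1$ on correct polynomials and $x=0$ elsewhere solves the system by \eqref{eq:rec}, which proves (B).

\emph{Errors accumulate slowly.} Fix a policy and let $\eta=q^{-m}\sum_e|\rho_e(x)|$. There are at most $q^{m+2}$ equations, so Lemma~\ref{lem:cubic} gives $\eta\leq144q^{10}\|d_\pi-\Unif\|_1$. Set $\delta_n=1/(2000q^{11})$. Then
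\begin{equation}\label{eq:eta}
\|d_\pi-\Unif\|_1\leq\delta_n\quad\Longrightarrow\quad\eta\leq\frac1{13q}\leq\frac1{75(m+1)}.
\end{equation}
With $\ell$ and $z$ uniform, define the total mass, the wrong mass and the error at level $i$ by
\[
t_i=\E_\ell\sum_gx(i,\ell,g),\qquad w_i=\E_\ell\sum_{g\text{ not correct}}x(i,\ell,g),\qquad\eta_i=\E_z\sum_c|X_i(z,c)-Y_i(z,c)| .
\]
Put $t_{-1}=1$ and $w_{-1}=0$, and note that $\sum_i\eta_i\leq\eta$. Summing over all $c$ gives $t_i\geq t_{i-1}-\eta_i$.

Now sum over $c\neq f_i(z)$ only. An incorrect polynomial agrees with $f_i$ at no more than three points of its line. By \eqref{eq:rec}, a correct polynomial at level $i-1$ contributes only to $Y_i(z,f_i(z))$. All variables are nonnegative, so
\[
(1-3/q)\,w_i\leq\E_z\sum_{c\neq f_i(z)}X_i(z,c)\leq\E_z\sum_{c\neq f_i(z)}Y_i(z,c)+\eta_i\leq w_{i-1}+\eta_i .
\]
Since $(1-3/q)^{R+1}\geq1/2$, we conclude that
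\begin{equation}\label{eq:sound}
t_R\geq1-\eta,\qquad w_R\leq2\eta .
\end{equation}

\emph{Decoding.} Call a line at level $R$ \emph{good} if its correct polynomial has $x\geq2/3$ and the others have total at most $1/3$. The correct variable is at most $1$ and has mean at least $1-3\eta$. By Markov's inequality, all but a fraction $9\eta+6\eta=15\eta$ of the lines are good. Given a line, sample the policy $O(\log q)$ times at each of its $q^4$ contexts, and take the polynomial with the most actions equal to $1$. On a good line this is the correct polynomial, except with probability $1/(10(m+1))$.

On input $u$, choose $h\in\F_q^m$ uniformly. Evaluate $f_R$ in this way at the points $(u,0)+th$ for $t=1,\dots,m+1$. Each point is uniform, so by \eqref{eq:eta} all values are correct except with probability $15(m+1)\eta+0.1\leq0.3$. The total degree of $f_R$ is at most $m$, so interpolation at $t=0$ recovers $\one[u\in\cL]$. This proves (C).

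\emph{Hardness of the value.} Apply the construction to a formula with no free variables, so that $f_R$ is the constant equal to its truth value. Add the equations $X_R(z,1)=1$ for all $z$. The bounds on the width and on the number of equations still hold, and so do \eqref{eq:eta} and \eqref{eq:sound}. If the formula is true, the system has a solution and $H^*=\log|\cS|$. If it is false, only incorrect polynomials contribute to $X_R(z,1)$. The new equations then give $\eta\geq1-w_R\geq1-2\eta$, so $\eta\geq1/3$. By \eqref{eq:eta} and Pinsker's inequality, $H^*\leq\log|\cS|-\frac12(2000q^{11})^{-2}$.
\end{proof}

\subsection{Large entropy gaps}
With two actions and bounded degree, Corollary~\ref{cor:tight} shows that the cost can grow with $|\cS|$ only if $\eps\to0$. If an action may set several switches at once, even coarse approximation is hard.

\begin{corollary}\label{cor:gap}
For every $\tau\in(0,1)$ there are $c>0$ and two families of one-decision MDPs, whose actions are strings of $O(\log|\cS|)$ bits, such that for $\eps=(\log|\cS|)^{1-\tau}$:
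\begin{enumerate}[(A)]
\item On the first family, an $\eps$-optimal $(B,Q)$-agent with $B,Q\geq1$ has $BQ\geq\exp((\log|\cS|)^c)$, although one probe suffices to act optimally for any reward.
\item On the second, no circuits of size $\polylog|\cS|$ are $\eps$-optimal, even with gates that solve SAT, unless $\PSPACE\subseteq\mathsf{P^{NP}/poly}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\cM^k$ consist of $k$ independent copies of a one-decision MDP $\cM$, run in parallel. Its contexts, actions and outcomes are $k$-tuples. A policy $\pi$ for $\cM^k$ gives a policy $\bar\pi$ for $\cM$ as follows. Place the given context in a random coordinate, sample the other coordinates, and play the action that $\pi$ chooses in that coordinate. This multiplies the number of probes by $k$, and turns a circuit into a mixture of circuits.

In a one-decision MDP, $H(d_\pi)$ is a constant plus $\gamma$ times the entropy of the outcome. By subadditivity and concavity, the outcome entropy of $\pi$ is at most $k$ times that of $\bar\pi$. Running an optimal policy independently in each copy achieves $k$ times the optimal outcome entropy of $\cM$. So if $\pi$ is $k\eps'$-optimal, then $\bar\pi$ is $\eps'$-optimal.

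Take $\cM$ from Theorem~\ref{thm:main} with $\eps'=\eps_m/2$ and $m$ large, or from Corollary~\ref{cor:circuits} with $\eps'=\delta_n^2/8$. The proof of that corollary is unchanged for circuits with SAT gates. If $\cM$ has $S_0$ states, choose $k=\polylog S_0$ so that $k\eps'\geq(k\log S_0)^{1-\tau}$. Since $2^k\leq|\cS|\leq S_0^k$ for $\cM^k$, both claims follow.
\end{proof}

\subsection{Matching algorithms}
Both algorithms below update all states in parallel, using only nearby states. An agent can therefore compute the final policy at one state by probing a ball around it.

\subsubsection{The one-decision case}
Frank--Wolfe and mirror descent have $1/\eps$ convergence rates. To match Theorem~\ref{thm:main} we need acceleration, and the obstacle is that the entropy has unbounded curvature at rarely visited states. We control the curvature by keeping half of the current policy. We control the distance to the optimum by mixing in the uniform policy, with a weight proportional to the current error.

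Discard the unreachable states. Let $M_{y,(v,a)}=d_0(v)P(y|v,a)$, so that $Mx$ is the law of the outcome. Let $F(x)=H(Mx)$, with maximum $F^*$. Since $H^*-H(d_\pi)=\gamma(F^*-F(x))$, it suffices to maximize $F$.

\begin{algorithm}[t!]
\caption{Accelerated entropy maximization for one decision.}
\label{alg:one}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Degree bound $\Delta\geq2$, accuracy $\eps$.
\STATE Let $x^0$ be the uniform policy, and let $\Gamma_j=(3/4)^j\cdot2\log\Delta$.
\FOR{$j=0,1,\dots$ as long as $\Gamma_j>\eps$}
\STATE Set $\sigma=\Gamma_j/(4\Gamma_0)$, $\ \bar x=(1-\sigma)x^j+\sigma x^0$ and $\bar p=M\bar x$.
\STATE Define
\[
G(z)=F\left(\frac{\bar x+z}2\right),\qquad\|z\|^2=\sum_{v,a}z(v,a)^2\sum_y\frac{M_{y,(v,a)}^2}{\bar p(y)} .
\]
\STATE Starting from $\bar x$, run $T_j=\lceil12|\cA|\sqrt{\Delta\Gamma_0/\Gamma_j}\,\rceil$ steps of the method of Lemma~\ref{lem:agd} on $G$, over the set of policies and in this norm. Call the result $z$.
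\STATE Set $x^{j+1}=(\bar x+z)/2$.
\ENDFOR
\RETURN the last $x^j$ computed.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
On a one-decision MDP of degree at most $\Delta$, Algorithm~\ref{alg:one} returns an $\eps$-optimal policy. This policy can be executed by a $(0,Q)$-agent with
\[
Q=\Delta^{O\left(|\cA|\sqrt{\Delta\log\Delta/\eps}\right)} .
\]
\end{theorem}

We use the following form of the accelerated gradient method.

\begin{lemma}[\cite{AT06,Tse08}]\label{lem:agd}
Let $G$ be concave and $\Lambda$-smooth with respect to a Euclidean norm on a closed convex set $\mathcal X$. Let $u_0=z_0\in\mathcal X$, $\theta_0=1$, and let $\theta_{k+1}>0$ solve $(1-\theta_{k+1})/\theta_{k+1}^2=1/\theta_k^2$. Define
\[
u_{k+1}=\argmax_{u\in\mathcal X}\left\{\langle\nabla G((1-\theta_k)z_k+\theta_ku_k),u\rangle-\tfrac{\theta_k\Lambda}2\|u-u_k\|^2\right\},\qquad z_{k+1}=(1-\theta_k)z_k+\theta_ku_{k+1}.
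\]
Then $G(z_T)\geq G(x)-2\Lambda\|x-z_0\|^2/(T+1)^2$ for every $x\in\mathcal X$ and $T\geq1$.
\end{lemma}

The point $x$ need not maximize $G$. With $e_k=G(x)-G(z_k)$, the usual inequality $e_{k+1}\leq(1-\theta_k)e_k+\frac12\theta_k^2\Lambda(\|x-u_k\|^2-\|x-u_{k+1}\|^2)$ telescopes after division by $\theta_k^2$, whatever the signs of the $e_k$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We show by induction that $F^*-F(x^j)\leq\Gamma_j$. Under any policy, the context and the outcome each determine the other up to $\Delta$ possibilities. So $F(x)$ is always within $\log\Delta$ of $H(d_0)$, which settles $j=0$.

Assume the claim for $j$. Let $x^*$ be optimal and $p^*=Mx^*$. By concavity, $F^*-F(\bar x)\leq\Gamma_j+\sigma\Gamma_0=\frac54\Gamma_j$. Since $H(\frac{p^*+\bar p}2)\leq F^*$, equation \eqref{eq:psi} gives
\[
\frac58\Gamma_j\geq H\left(\frac{p^*+\bar p}2\right)-\frac{H(p^*)+H(\bar p)}2=\sum_y\frac{p^*+\bar p}2\,\psi\left(\frac{p^*-\bar p}{p^*+\bar p}\right)\geq\frac14\sum_y\frac{(p^*-\bar p)^2}{p^*+\bar p}.
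\]
Also $p^*\leq|\cA|Mx^0\leq(|\cA|/\sigma)\bar p$ entrywise. Therefore
\[
\sum_y\frac{(p^*)^2}{\bar p}=1+\sum_y\frac{(p^*-\bar p)^2}{\bar p}\leq1+\frac52\Gamma_j\left(1+\frac{|\cA|}\sigma\right)\leq1+\frac52\Gamma_0+10|\cA|\Gamma_0 .
\]
The matrix $M$ is nonnegative, so $\|z\|^2\leq\sum_y(Mz)_y^2/\bar p(y)$ whenever $z\geq0$. As $\Gamma_0\geq1$, it follows that
\[
\|x^*-\bar x\|^2\leq\|x^*\|^2+\|\bar x\|^2\leq15|\cA|\Gamma_0 .
\]

Next we bound the curvature. For every policy $z$, the outcome law of $(\bar x+z)/2$ is at least $\bar p/2$. Each row of $M$ has at most $\Delta|\cA|$ nonzero entries. By the Cauchy--Schwarz inequality, for any direction $h$,
\[
|h^\top\nabla^2G(z)\,h|\leq\frac12\sum_y\frac{(Mh)_y^2}{\bar p(y)}\leq\frac{\Delta|\cA|}2\|h\|^2 .
\]
Apply Lemma~\ref{lem:agd} with $\Lambda=\Delta|\cA|/2$ and $x=x^*$. By concavity $G(x^*)\geq F^*-\frac58\Gamma_j$, so
\[
F(x^{j+1})\geq F^*-\frac58\Gamma_j-\frac{15\Delta|\cA|^2\Gamma_0}{T_j^2}\geq F^*-\frac34\Gamma_j .
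\]
This completes the induction.

The lengths $T_j$ grow geometrically, so their sum is $O(|\cA|\sqrt{\Delta\Gamma_0/\eps})$. The norm is diagonal, so each step separates over contexts. The gradient and the weights of the norm at a context involve only states within distance two. Hence the output at a context is determined by a ball of radius $O(\sum_jT_j)$.
\end{proof}

\subsubsection{The general case}
For an arbitrary MDP we truncate at time $L$ and use time-dependent Markov policies $\pi=(\pi_0,\dots,\pi_{L-1})$, which act arbitrarily afterwards. Define
\[
d^L_\pi=(1-\gamma)\sum_{h<L}\gamma^hd_{h,\pi}+\gamma^Ld_{L,\pi}.
\]

\begin{algorithm}[t!]
\caption{Mirror ascent for the truncated entropy.}
\label{alg:general}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Truncation length $L$, number of iterations $T$.
\STATE Let $\pi$ be the uniform policy.
\FOR{$T$ iterations}
\STATE Set $r(s)=-\log d^L_\pi(s)$ where $d^L_\pi(s)>0$, and $r(s)=0$ elsewhere. Set $V_L=r$.
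\STATE For $h=L-1,\dots,0$, with $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$, set
\begin{gather*}
Z_h(s)=\sum_a\pi_h(a|s)e^{(PV_{h+1})(s,a)},\qquad V_h(s)=(1-\gamma)r(s)+\gamma\log Z_h(s),\\
\pi^+_h(a|s)=\pi_h(a|s)e^{(PV_{h+1})(s,a)}/Z_h(s).
\end{gather*}
\STATE Replace $\pi$ by $\pi^+$.
\ENDFOR
\RETURN $\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $\eps\leq1/2$, $|\cS|\geq3$ and $|\cA|\geq2$. Algorithm~\ref{alg:general} returns an $\eps$-optimal policy with
\[
L=O\left(\frac1{1-\gamma}\log\frac{\log|\cS|}\eps\right),\qquad T=\left\lceil\frac{2\log|\cA|}{(1-\gamma)\eps}\right\rceil .
\]
If the degree is at most $\Delta\geq2$, this policy can be executed with $\Delta^{O(LT)}$ probes per action, which is $\polylog|\cS|$ for fixed $\Delta,|\cA|,\gamma,\eps$. For a succinct MDP of any degree, $H^*$ can be computed to within $\eps$ in space polynomial in the input length, $1/\eps$ and $1/(1-\gamma)$.
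\end{theorem}

Together with Theorem~\ref{thm:pspace}, this shows that approximating $H^*$ in succinct MDPs is $\PSPACE$-complete when $1/\eps$ and $1/(1-\gamma)$ are polynomially bounded.

\begin{proof}
The distributions $d_\pi$ and $d^L_\pi$ share a component of mass $1-\gamma^L$. Their entropies therefore differ by at most $\gamma^L\log|\cS|$ plus the binary entropy of $\gamma^L$. Choose $L$ to make this at most $\eps/4$. Every policy has a Markov policy with the same laws $d_{h,\pi}$ \cite[Theorem 5.5.1]{Put94}. So it suffices to maximize $H(d^L_\nu)$ over Markov policies $\nu$ to within $\eps/2$.

Define
\[
D(\nu\|\pi)=\sum_{h<L}\gamma^{h+1}\,\E_{s\sim d_{h,\nu}}\KL(\nu_h(\cdot|s)\,\|\,\pi_h(\cdot|s)).
\]
Joint convexity, data processing and the chain rule give $\KL(d^L_\nu\|d^L_\pi)\leq D(\nu\|\pi)$. The update satisfies
\[
\gamma^{h+1}\log\frac{\pi^+_h(a|s)}{\pi_h(a|s)}=\gamma^{h+1}(PV_{h+1})(s,a)-\gamma^hV_h(s)+(1-\gamma)\gamma^hr(s).
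\]
Take expectations under $\nu$ and sum over $h$. With $c=\langle d_0,V_0\rangle$, this gives
\[
D(\nu\|\pi)-D(\nu\|\pi^+)=\langle d^L_\nu,r\rangle-c=H(d^L_\nu)+\KL(d^L_\nu\|d^L_\pi)-c .
\]
The second equality holds because $\pi$ gives every action positive probability. Taking $\nu=\pi^+$ shows that $c\leq H(d^L_{\pi^+})$. Hence, for every $\nu$,
\[
H(d^L_\nu)-H(d^L_{\pi^+})\leq D(\nu\|\pi)-D(\nu\|\pi^+).
\]
Taking $\nu=\pi$ shows that the entropy never decreases. Taking $\nu$ optimal and telescoping bounds the final gap by $\log|\cA|/((1-\gamma)T)\leq\eps/2$.

One iteration at a state involves only states within distance $O(L)$, which gives the probe bound. For the space bound, note that the final $H(d^L_\pi)$ is within $3\eps/4$ of $H^*$. Represent probabilities by their logarithms, with an exact symbol for zero. The computation then has depth $O(LT)$. Each step is a log-sum-exp, an average with known weights, or a combination of $O(1)$ terms with coefficients in $[-1,1]$. Each is $O(1)$-Lipschitz in the maximum norm, so magnitudes and rounding errors grow by a factor of at most $2^{O(LT)}$. Polynomially many bits per number therefore suffice, including for the final sum that gives the entropy. Evaluating the recursion depth first, and recomputing each term when it is needed, uses polynomial space.
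\end{proof}

\end{document}
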